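# Two-level Logic Minimization with Constant Error ε is NP-hard to Approximate within ln(1/ε) − O(1)

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a function given by its truth table has a DNF formula with $s$ terms, then the greedy algorithm finds a formula with $\lceil s\ln(1/\epsilon)\rceil$ terms that is wrong on at most an $\epsilon$ fraction of the table. We prove that for every constant $0<\epsilon\le 0.08$ it is NP-hard to reach error $\epsilon$ with $(\ln(1/\epsilon)-1.51)\,s$ terms, even when errors of both kinds are allowed. This determines the best approximation factor up to an additive constant.

When error is measured relative to the number of ones, we find the exact threshold. For every constant $C\ge1$, relative error $e^{-C}$ is achievable with $\lceil Cs\rceil$ terms. Any smaller constant is NP-hard, even for functions of constant density.

Feldman showed that size-restricted proper learning of DNF with membership queries is NP-hard under the uniform distribution when the error is inverse-polynomial. We show that it is NP-hard at every constant error $\epsilon\le0.08$, with the size factor above. At factors exceeding $\ln(1/\epsilon)$ the learning problem is solvable in quasi-polynomial time.

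## 1 Introduction

Two-level logic minimization (TT-MinDNF) asks for a smallest DNF formula with a given truth table. The problem goes back to Quine [19], and Masek [18] proved it NP-complete. On $d$ variables the greedy SET-COVER algorithm approximates it within $O(d)$, and Feldman [10] proved that a factor $d^\gamma$ is NP-hard for some $\gamma>0$.

Feldman also derived a consequence for learning [10, Theorem 5.7]. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm with membership queries (MQs) learns $s$-term DNF over the uniform distribution to every error $\epsilon$ using $s\log^\gamma(s/\epsilon)$ terms. His proof makes $\epsilon$ smaller than the weight of one entry of the table, so the learner is in effect forbidden to err. A learner that aims at 99% accuracy is not covered by this argument.

We determine how far this hardness result extends when a constant fraction of the table may be wrong. The greedy algorithm sets a limit, since it reaches error $e^{-C}$ with $\lceil Cs\rceil$ terms. It uses no property of the hypercube or of the uniform distribution, and it never accepts a zero of the function. Nevertheless, its error is optimal up to a factor of $9/2$.

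**Theorem 1.1** *Let $C\ge1$ and $0<\epsilon<\frac29e^{-C}$ be constants. Given the truth table of a function $f$ and an integer $s$, it is NP-hard to distinguish the following cases:*

- *$f$ has a DNF formula with at most $s$ terms;*
- *every DNF formula with at most $\lceil Cs\rceil$ terms differs from $f$ on more than an $\epsilon$ fraction of all inputs.*

Note that $\ln(9/2)<1.51$ and $2/(9e)>0.08$. So, unless $\mathsf P=\mathsf{NP}$, the best factor achievable at constant error $\epsilon\le0.08$ lies between $\ln(1/\epsilon)-1.51$ and $\ln(1/\epsilon)$.

The full guarantee of the greedy algorithm is error $e^{-C}\mu(f)$, where $\mu(f)$ is the fraction of ones in the table. In this form it is exactly optimal.

**Theorem 1.2** *For all constants $C\ge1$ and $0<\rho<e^{-C}$ there is a constant $\mu_0>0$ such that the problem of Theorem 1.1, with $\rho\cdot\mu(f)$ in place of $\epsilon$, is NP-hard on functions with $\mu(f)\ge\mu_0$.*

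For learning we obtain the following.

**Theorem 1.3** (informal) *Let $C\ge1$ and $0<\epsilon<\frac29e^{-C}$ be constants. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm with MQs learns $s$-term DNF on $n$ variables over the uniform distribution to error $\epsilon$ using $\lceil Cs\rceil$ terms, even in time $2^{O(n)}$.*

In particular, strongly proper learning ($C=1$) is NP-hard at 92% accuracy. With no restriction on the hypothesis, Jackson's algorithm [13] learns DNF in this model in polynomial time.

### 1.1 Relation to Other Work

Allender *et al.* [1] obtained the factor $d^\gamma$ for TT-MinDNF independently of Feldman, assuming that NP has no quasi-polynomial algorithms. Under that assumption Khot and Saket [14] raised the factor to $d^{1-\gamma}$ for every $\gamma>0$. These results concern formulas that make no errors, and we do not improve the factor for that problem.

Koch, Strassle and Tan [15, 16] proved hardness results for properly learning DNF and decision trees, using distributions chosen by the reduction. We know of no published NP-hardness result for our problems that tolerates constant error under the uniform distribution.

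The reduction in [10] fails at constant error for two reasons. First, the points that encode the covering problem form an exponentially small part of the cube. Second, it replicates the instance using parity, and Blais and Tan [5] showed that parity on $r$ bits is $\epsilon$-approximated by $2^{(1-2\epsilon)r}$ terms.

We use several earlier ideas.

- From [10] we take the overall plan: encode an element by a union of codewords, and replicate the instance until the "don't care" points cost nothing.
- Our hard set systems are a variant of Feige's [9], which build on those of Lund and Yannakakis [17].
- Blais and Tan cover the cube by Hamming balls whose volume lies mostly on the surface, in order to construct approximating formulas. We use such balls for a lower bound. Related constructions include Chukhrov's functions with many essential prime implicants [7] and the dense graphs of Alon, Moitra and Sudakov [2] that split into large induced matchings.
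- Lemma 3.3 is a known form of the perfect randomized encodings of Ishai and Kushilevitz [12] and Applebaum *et al.* [3].
- Our replacement for parity is a random DNF in the style of Talagrand [21].

### 1.2 Outline and Organization

The main step is a reduction from bounded set systems to truth tables that carries over the trade-off between size and error. It has three components.

First, we map elements to points of a small cube and give each point many *decoys*. A subcube either covers elements of only one set or accepts almost all decoys of the elements it covers.

Second, we embed the small cube at random in a cube whose dimension is larger by a constant factor. Each element and each decoy lands on an almost uniform point. The unwanted points of the subcubes that represent sets always land in one fixed set of small density. Many copies of the instance can therefore fill a constant fraction of the cube. This embedding is the main new ingredient.

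Third, we attach a random conjunction to each copy, so that a term cannot usefully serve two copies.

Section 3 gives this reduction. Section 4 applies it to hard set systems, and Section 5 treats learning.

## 2 Preliminaries

We identify a term with the subcube it accepts. For a DNF formula $h$, let $|h|$ be its number of terms. The DNF-size of $f$ is the least $|h|$ with $h\equiv f$. For uniform $x$, put $\mu(f)=\Pr[f(x)=1]$ and $\mathrm{err}(h,f)=\Pr[h(x)\ne f(x)]$.

An *embedding* of $\{0,1\}^n$ in $\{0,1\}^d$ is a map $\psi(u)=x_0\oplus\bigoplus_l u_l\mathbf e_{\iota(l)}$, where $\iota:[n]\to[d]$ is injective and the $\mathbf e_i$ are unit vectors. It preserves Hamming distance. Images and preimages of subcubes are (possibly empty) subcubes.

A set system $(E,\mathcal S)$ is *$K$-bounded* if every set has at most $K$ elements and every element lies in between $1$ and $K$ sets.

Write $z_+=\max(z,0)$. If $Y$ is a sum of pairwise independent variables $Y_i$ and $\mathbf E Y\le A$, then

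$$\mathbf E(Y-A)_+\le\sqrt{\mathbf{Var}\,Y}\le\Big(\sum_i\mathbf E Y_i^2\Big)^{1/2}.\tag{1}$$

We also use that $2^{O(m)}$ three-wise independent uniform strings of length $O(m)$ can be generated from a seed of $O(m)$ bits. It suffices to evaluate a random polynomial of degree at most two over a field of characteristic two.

The following upper bound is standard.

**Proposition 2.1** *Given the truth table of a function $f$ on $d$ variables of DNF-size at most $s$, one can find in time $2^{O(d)}$ a formula $h$ with $|h|\le\lceil Cs\rceil$ and $\mathrm{err}(h,f)\le e^{-C}\mu(f)$.*

**Proof:** Among the subcubes contained in $f^{-1}(1)$, repeatedly take one that covers the most uncovered ones. Each step covers at least a $1/s$ fraction of them. □

### 2.1 Learning Model

A *$(C,\epsilon)$-learner* is given $n$ and the DNF-size $s$ of an unknown function $f$ on $\{0,1\}^n$. It may draw uniformly random labeled examples and ask for the value of $f$ at any point. With probability at least $3/4$ it must output a DNF formula $h$ with $|h|\le\lceil Cs\rceil$ and $\mathrm{err}(h,f)\le\epsilon$.

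## 3 Hypercube Reductions

This section proves the following theorem.

**Theorem 3.1** *Fix an integer $K$, a rational $0<\lambda\le1/3$ and $\eta>0$. There is a deterministic polynomial-time algorithm that maps a $K$-bounded set system $(E,\mathcal S)$ to the truth table of a function $f$ and an integer $R\ge1/\eta$ with these properties.*

1. *If $k$ sets cover $E$, then the DNF-size of $f$ is at most $(k+\eta)R$.*
2. *Let $\phi$ be convex and non-increasing on $[0,\infty)$. Suppose that for every integer $t\ge0$, any family of at most $t$ sets misses at least a $\phi(t)$ fraction of $E$. Then every DNF formula $h$ satisfies*
$$\mathrm{err}(h,f)\ge\lambda(1-\lambda)\,\phi(|h|/R)-\eta.$$
3. *$\lambda(1-\lambda)-\eta\le\mu(f)\le\lambda+\eta$.*

Throughout the section, $0<\delta\le1/2$ is a rational constant that is small compared with $\eta$. We let $m$ be the larger of $\lceil\log_2(|E|+|\mathcal S|)\rceil$ and a sufficiently large constant, so time $2^{O(m)}$ is polynomial. The notation $O(\delta)$ hides absolute constants. The notations $O(m)$ and $o(1)$ refer to $m\to\infty$ and may depend on the fixed parameters.

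### 3.1 From Set Systems to Subcubes

A *block coloring* is a map $\chi:\{0,1\}^b\to[q]\cup\{\bot\}$. A string of $m$ blocks of $b$ bits is *valid* if all its blocks have the same color and this color is not $\bot$.

**Lemma 3.2** *There is a block coloring, depending only on $K$ and $\delta$, for which one can compute in time $2^{O(m)}$ distinct valid strings $u_a$ and $u_a^j$, for $a\in E$ and $j\in[m]$, such that:*

1. *The strings $u_a$ are at pairwise distance at least $m/2$. Each decoy $u_a^j$ is within distance $K$ of $u_a$.*
2. *For every $S\in\mathcal S$ there is a subcube $T_S$ whose valid points are exactly the $u_a$ with $a\in S$.*
3. *Every subcube $T$ is legal or loose. Here $T$ is* legal *if $\{a:u_a\in T\}$ is contained in a set of $\mathcal S$. It is* loose *if for every $u_a\in T$, at least $(1-\delta)m$ of the decoys $u_a^j$ lie in $T$.*

**Proof:** Let $\alpha=\delta/K^2$ and take an integer $D$ with $D^\alpha\ge8$. The fraction of words in $[D]^m$ that agree with a given word in more than $\alpha m$ places is at most $2^mD^{-\alpha m}\le4^{-m}$. We can therefore greedily give each set $S$ a name $\nu(S)\in[D]^m$ so that two names agree in at most $\alpha m$ places. Put
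$$W_j(a)=\{\nu(S)_j: a\in S\}.$$
Also color $E$ greedily with $q=K^2$ colors, so that distinct elements of the same set get different colors $\mathrm{col}(a)$.

A block has one *label bit* for each pair $(c,W)$ with $c\in[q]$ and $\emptyset\ne W\subseteq[D]$. It also has one *name bit* for each member of $[D]$. The block has color $c$ if exactly one label bit $(c,W)$ is on and the set of name bits that are on is $W$ or $\emptyset$. All other blocks have color $\bot$.

In block $j$ of $u_a$, turn on the label bit $(\mathrm{col}(a),W_j(a))$ and the name bits in $W_j(a)$. Obtain $u_a^j$ from $u_a$ by turning off the name bits of block $j$. All these strings are valid.

Let $a\ne a'$. If they share a set, their labels differ in every block. Otherwise take $S\ni a$. Then $\nu(S)_j\in W_j(a')$ for at most $K\alpha m\le m/2$ indices $j$, and the labels differ in the remaining blocks. Together with $1\le|W_j(a)|\le K$, this proves distinctness and part 1.

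For part 2, let $T_S$ impose two conditions on each block $j$. The name bit $\nu(S)_j$ is on, and all label bits other than $(\mathrm{col}(a),W_j(a))$, $a\in S$, are off. Then $T_S$ contains $u_a$ for each $a\in S$. Conversely, the color of a valid point of $T_S$ belongs to a unique $a\in S$, so all its labels are those of $u_a$. Each block has a name bit on, so the point is $u_a$.

For part 3, let $I$ be the set of blocks in which $T$ forces some name bit to be on. If $|I|\le\delta m$, then $T$ is loose. Otherwise choose a forced name bit $\zeta_j$ for each $j\in I$, and suppose that $u_a\in T$. Then $\zeta_j\in W_j(a)$ for all $j\in I$. So some $S\ni a$ has $\nu(S)_j=\zeta_j$ on a set $I'$ of more than $\delta m/K$ indices. If also $u_{a'}\in T$, then some $S'\ni a'$ has $\nu(S')_j=\zeta_j$ on more than $\alpha m$ indices of $I'$. Hence $S'=S$, and $T$ is legal. □

### 3.2 From a Sparse Set to the Whole Hypercube

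Valid strings are exponentially rare. To spread them out we need the following known encoding, whose short proof we include. Arithmetic is over $\mathbb F_2$.

**Lemma 3.3** (cf. [12, 3]) *For every $n\ge0$ there are a finite vector space $V$ and a balanced function $\Gamma:V\to\{0,1\}$ with the following property. For every $g:\{0,1\}^n\to\{0,1\}$ there is a random affine map $A:\{0,1\}^n\to V$ such that, for each $u$, the value $A(u)$ is uniform on $\Gamma^{-1}(g(u))$. The number of random bits used depends only on $n$.*

**Proof:** For $n=0$ take $V=\mathbb F_2$ and let $\Gamma$ be the identity. Given $V',\Gamma'$ for $n-1$, let $V=\mathbb F_2^2\times V'\times V'$ and
$$\Gamma(\alpha_1,\alpha_2,v_1,v_2)=\alpha_1\Gamma'(v_1)+\alpha_2+\Gamma'(v_2).$$
This function is balanced. Write $u=(u',z)$ and $g(u)=g_0(u')+zg_1(u')$. For uniform bits $r_1,r_2,r_3$ set
$$\alpha_1=z+r_1,\qquad\alpha_2=r_2z+r_3,$$
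$$\beta_1=g_1(u')+r_2,\qquad\beta_2=g_0(u')+r_1g_1(u')+r_1r_2+r_3.$$
Then $\alpha_1\beta_1+\alpha_2+\beta_2=g(u)$. The triple $(\alpha_1,\alpha_2,\beta_1)$ is uniform, so the four bits form a uniform solution of this equation.

For fixed $r_1,r_2,r_3$, the $\alpha_i$ are affine in $z$ and the $\beta_i$ are functions of $u'$. Encode the $\beta_i$ independently by $A_1,A_2$, and put $A(u)=(\alpha_1,\alpha_2,A_1(u'),A_2(u'))$. Since $\Gamma'$ is balanced, $A(u)$ has the required distribution. □

**Lemma 3.4** *Fix a block coloring and $\delta$. For large $m$, one can construct in time $2^{O(m)}$ a dimension $d_0=O(m)$, a set $J\subseteq\{0,1\}^{d_0}$, and a random embedding $\psi:\{0,1\}^{bm}\to\{0,1\}^{d_0}$ determined by $O(m)$ uniform bits, such that:*

1. *If $u$ is not valid, then always $\psi(u)\in J$.*
2. *If $u$ is valid, then $\Pr[\psi(u)\in J]\le\delta$, and $\Pr[\psi(u)=x]\le(1+\delta)2^{-d_0}$ for every $x\notin J$.*

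**Proof:** We first send valid strings to the surface of a Hamming ball and all other strings to its interior. Then we translate the ball, and finally we turn the map into an embedding.

Let $\delta'=\delta/3$. Choose an integer $L$, and then $\theta\le1/8$ with $1/\theta$ an integer, so that
$$4\theta L+\frac1{L\delta'^2}+\frac1{\sqrt L}\le\delta'.$$

*Step 1: a ball.* Take an explicit bounded-degree expander on $n$ vertices with $3m\le n=O(m)$, so that every cut with both sides of size at least $n/3$ has $\Omega(n)$ edges [11, Section 8]. Delete loops, and replace each edge by a constant number of parallel edges. We can arrange that every such cut has at least $n/\theta$ edges and that $t=\theta M$ is an integer, where $M=O(m)$ is the number of edges.

Identify edge sets with vectors in $\{0,1\}^M$. Let $\mathcal H$ be the family of sets of exactly $t$ edges that have a connected component with at least $m$ vertices. Any other set of $t$ edges misses one of the above cuts, as one sees by grouping its components. A random set of $t$ edges misses a given such cut with probability at most $(1-\theta)^{n/\theta}\le e^{-n}$. Thus $|\mathcal H|\ge(1-(2/e)^n)\binom Mt$.

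Let $\mathcal B$ be the set of vectors of weight less than $t$. Comparing consecutive binomial coefficients gives
$$|\mathcal B|\le\frac{\theta}{1-2\theta}\binom Mt\le2\theta|\mathcal H|.$$

For each $H\in\mathcal H$ fix distinct vertices $v_1,\dots,v_m$ that induce a connected subgraph of $H$. For a string $u$, obtain $g_H(u)\in\{0,1\}^M$ from $H$ as follows. Delete each edge between $v_j$ and $v_{j'}$ unless blocks $j$ and $j'$ of $u$ have the same color other than $\bot$. If $u$ is valid then $g_H(u)=H$. Otherwise connectivity gives $g_H(u)\in\mathcal B$.

*Step 2: translates.* Draw a list of $\lceil L2^M/|\mathcal H|\rceil$ pairwise independent uniform *centers* in $\{0,1\}^M$. For $c$ uniform in the list and $H$ uniform in $\mathcal H$, let
$$\pi(z)=2^M\Pr_{c,H}[c\oplus H=z].$$
Over the choice of the list, $\pi(z)$ has mean $1$ and variance at most $1/L$. By trying all seeds we find a list with $\mathbf E_z(\pi(z)-1)^2\le1/L$.

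Let $J_0$ consist of all translates $c\oplus\mathcal B$ by centers, together with all $z$ for which $\pi(z)>1+\delta'$. Its density is at most $4\theta L+1/(L\delta'^2)$. Since $\mathbf E_z|\pi(z)-1|\le1/\sqrt L$, we get $\Pr[c\oplus H\in J_0]\le\delta'$.

*Step 3: an embedding.* Take $V$ and $\Gamma$ from Lemma 3.3 for $2b$ variables, and index the factors of $V^M$ by edges. For a vertex $v$, let $V_v\subseteq V^M$ consist of the vectors supported on the edges at $v$. It has constant size.

The large cube has one coordinate for each triple $(v,l,\xi)$ with $l\in[b]$ and $\xi\in V_v$. Hence $d_0=O(m)$. The linear map
$$\Lambda(x)=\sum_{v,l,\xi}x_{(v,l,\xi)}\,\xi$$
is onto $V^M$. Let $G(x)\in\{0,1\}^M$ be obtained by applying $\Gamma$ to each factor of $\Lambda(x)$. All fibers of $G$ have the same size. Put $J=G^{-1}(J_0)$.

To sample $\psi$, first draw $c$ and $H$. Each bit of $c\oplus g_H(u)$ is either constant or a function of the two blocks at the ends of its edge. Encode these bits independently. For a constant bit use a constant map with a uniform value in the appropriate fiber of $\Gamma$, and for the other bits use Lemma 3.3. The result is an affine map into $V^M$ of the form
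$$A(u)=A(0)+\sum_{j,l}u_{j,l}\,\xi_{j,l},\qquad\xi_{j,l}\in V_{v_j},$$
where $u_{j,l}$ is bit $l$ of block $j$. Draw $x_0$ uniformly from $\Lambda^{-1}(A(0))$ and set
$$\psi(u)=x_0\oplus\bigoplus_{j,l}u_{j,l}\,\mathbf e_{(v_j,l,\xi_{j,l})}.$$
The coordinates used here are distinct, so $\psi$ is an embedding.

Given all choices other than $x_0$, the point $\psi(u)$ is uniform on $\Lambda^{-1}(A(u))$. Therefore, given only $c$ and $H$, it is uniform on $G^{-1}(c\oplus g_H(u))$. This proves part 1. For valid $u$ it gives $\Pr[\psi(u)=x]=\pi(G(x))2^{-d_0}$, which proves part 2 with $\delta'$ in place of $\delta$.

The embedding is a uniform entry of a list of length $2^{O(m)}$. By repeating the entries almost equally often, we can make the length a power of two while increasing no probability by a factor of more than $1+\delta'$. Part 2 then holds with $\delta$. □

Part 2 implies that $J$ has density at most $1-\frac{1-\delta}{1+\delta}\le2\delta$. Note also that $|E|\le2^m\le2^{d_0}$.

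### 3.3 From Embeddings to a Truth Table

Apply Lemma 3.4 to the block coloring of Lemma 3.2. Set
$$\tau=\lceil6/\delta\rceil,\qquad\kappa=\frac{\delta}{2\tau},\qquad w=\lceil4d_0/\delta\rceil,$$
and let $Q\ge1/\delta$ be a constant power of two with $Q^\kappa\ge64$.

The function $f$ has $d=d_0+wQ=O(m)$ variables $(x,y)$. Here $x\in\{0,1\}^{d_0}$, and $y$ consists of $w$ rows of $Q$ variables. A *mask* is a term with exactly one literal from each row. In a random mask these literals are independent and uniform.

Let $R=\lfloor\lambda2^{d_0+w}/|E|\rfloor$. We replace $\lambda$ by $R|E|2^{-d_0-w}$. This decreases it by less than $2^{-w}$, a change that is absorbed by $\eta$. Now $\lambda2^w\le R\le2^{d_0+w}$, and so $2^{d_0}\le\eta R$ for large $m$.

A *copy* is a pair of an embedding $\psi_i$ and a mask $\sigma_i$. Given $R$ copies, define
$$P_i=\{\psi_i(u_a):a\in E\}\times\sigma_i,\qquad\bar J=J\times\{0,1\}^{wQ},$$
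$$f^{-1}(1)=\bar J\cup P_1\cup\dots\cup P_R.$$
For $z\notin\bar J$, let $N_i(z)$ be the number of $i'\ne i$ with $z\in P_{i'}$. For $z\in\bar J$, put $N_i(z)=0$.

We analyze $f$ through the following experiment. Draw $i\in[R]$, $a\in E$, $y\in\sigma_i$, $j\in[m]$ and $l\in[w]$ uniformly. Let $y^l$ be $y$ with the variable of $\sigma_i$ in row $l$ flipped, and put
$$p_0=(\psi_i(u_a),y),\qquad p_1=(\psi_i(u_a^j),y),\qquad p_2=(\psi_i(u_a),y^l).$$
Then $p_0\in P_i$, while $p_1,p_2\notin P_i$. Each triple $(i,a,y)$ has probability $2^{-d}/\lambda$.

**Lemma 3.5** *In time $2^{O(m)}$ one can find $R$ copies such that any two masks share at most $\kappa w$ variables and the following quantities sum to at most $20\delta$:*

- *(a) $\Pr[p_0\in\bar J]+\Pr[p_1\in\bar J]$;*
- *(b) $\mathbf E_{i,a}\big(\mathbf E_yN_i(p_0)-\lambda\big)_+$;*
- *(c) $\mathbf E_{i,a,y}\big(\mathbf E_jN_i(p_1)-\lambda\big)_+$;*
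- *(d) $\Pr[N_i(p_0)=0\text{ and }N_i(p_2)>0]$;*
- *(e) the statistical distances of $p_1$ and of $p_2$ from the uniform distribution.*

**Proof:** Draw the copies three-wise independently, each consisting of a random embedding and an independent random mask. By Lemma 3.4, every fixed $z\notin\bar J$ satisfies
$$\Pr[z\in P_{i'}]\le(1+\delta)|E|2^{-d_0}2^{-w}=(1+\delta)\lambda/R.\tag{2}$$
We bound the expectation of each quantity over the choice of the copies. For (b), (c) and (d) we condition on copy $i$, which leaves the other copies pairwise independent.

(a) The expectation is at most $2\delta$ by Lemma 3.4.

(b) Fix $a$. We may assume that $x=\psi_i(u_a)\notin J$. Then $\mathbf E_yN_i(p_0)$ is the sum over $i'\ne i$ of
$$Y_{i'}=\Pr_{y\in\sigma_i}[(x,y)\in P_{i'}].$$
By (2), this sum has mean at most $(1+\delta)\lambda$. Two independent points of $\sigma_i$ both satisfy a random literal of a given row with probability $\frac1{2Q}+\frac14(1-\frac1Q)\le\frac38$. Hence
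$$\sum_{i'}\mathbf EY_{i'}^2\le R(1+\delta)|E|2^{-d_0}(3/8)^w=(1+\delta)\lambda(3/4)^w.$$
By (1), the expectation of (b) is at most $\delta+o(1)$.

(c) Fix $a$ and $y$, and let $Y_{i'}=\Pr_j[p_1\in P_{i'}\setminus\bar J]$. The $m$ points $\psi_i(u_a^j)$ are distinct and within distance $2K$ of each other. The points $\psi_{i'}(u_{a'})$, $a'\in E$, are at pairwise distance at least $m/2>2K$. So $Y_{i'}\le1/m$. By (2), $\sum\mathbf EY_{i'}\le(1+\delta)\lambda$, and therefore $\sum\mathbf EY_{i'}^2\le1/m$. Again (1) gives the bound $\delta+o(1)$.

(d) In this event $p_2\notin\bar J$, and some $P_{i'}$ contains $p_2$ but not $p_0$. The mask $\sigma_{i'}$ must then use the flipped variable. This requirement multiplies the bound (2) by $1/Q$, so the expectation is at most $(1+\delta)\lambda/Q\le\delta$.

(e) Fix $z=(x,y)\notin\bar J$. Then
$$2^d\Pr[p_1=z]=\frac1{\lambda m}\,\big|\{i:\ x\text{ is the image of a decoy under }\psi_i,\ y\in\sigma_i\}\big|.$$
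The count is a sum of pairwise independent indicators and has mean at most $(1+\delta)\lambda m$. By (1), $\mathbf E(2^d\Pr[p_1=z]-1)_+\le\delta+o(1)$. The statistical distance equals $\sum_z(\Pr[p_1=z]-2^{-d})_+$, and the points of $\bar J$ contribute at most $\delta$ to its expectation. So its expectation is at most $2\delta+o(1)$.

Similarly, $\lambda w\,2^d\Pr[p_2=z]$ counts the indices $i$ such that $x=\psi_i(u_a)$ for some $a$ and $y$ violates exactly one literal of $\sigma_i$. This count has mean at most $(1+\delta)\lambda w$, and the same bound follows.

The expected sum of (a)–(e) is thus at most $9\delta+o(1)\le10\delta$. The sum is at most $20\delta$ with probability at least $1/2$. The probability that some two masks share more than $\kappa w$ variables is at most $R^22^wQ^{-\kappa w}\le2^{-w}$, since $R\le2^{2w}$. Some seed therefore meets all the conditions. There are $2^{O(m)}$ seeds, and each can be checked by enumeration in time $2^{O(m)}$. □

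**Proof of Theorem 3.1:** Use the copies from Lemma 3.5.

For part 1, take the terms $\psi_i(T_S)\times\sigma_i$ for all $i$ and all sets $S$ in the cover. Add one term $\{x\}\times\{0,1\}^{wQ}$ for each $x\in J$. These terms cover $f^{-1}(1)$. They cover nothing else, because every point of $T_S$ is either some $u_a$ or is invalid and is mapped into $J$. Their number is at most $kR+2^{d_0}\le(k+\eta)R$.

For part 2 we may assume that $|h|\le R|E|$, since $\phi(|E|)\le0$. Say that a term *reads* copy $i$ if it has literals on more than $\delta w$ of the variables of $\sigma_i$. A term is *private to $i$* if it reads only copy $i$, and *shared* if it reads at least two copies.

**Claim 3.6** *In the experiment, the probability that $p_0$ lies in a shared term of $h$ that reads copy $i$ is $o(1)$.*

**Proof:** Fix a shared term $T$.

Suppose first that $T$ reads fewer than $\tau$ copies. For each of them, $T$ also reads another, so it has at least $(\delta-\kappa)w\ge\delta w/2\ge2d_0$ literals on $y$-variables outside $\sigma_i$. These variables are uniform in the experiment. So $T$ contributes at most $\tau2^{-2d_0}/R$.

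If $T$ reads at least $\tau$ copies, it has at least $\tau(\delta-\tau\kappa)w\ge3w$ literals on $y$-variables. At least $2w$ of these variables lie outside any given mask. So $T$ contributes at most $2^{-2w}\le2^{-2d_0}/R$.

Summing over the at most $R2^{d_0}$ terms proves the claim. □ (Claim 3.6)

Let $t_i$ be the number of terms of $h$ private to $i$. Write each of them as $T_x\times T_y$. If $\psi_i^{-1}(T_x)$ is legal, choose a set of $\mathcal S$ that witnesses this. Let $E_i$ consist of the elements in none of the sets chosen for copy $i$. Since $\sum_it_i\le|h|$, the assumptions on $\phi$ give
$$\beta:=\Pr[a\in E_i]\ge\mathbf E_i\,\phi(t_i)\ge\phi(|h|/R).$$

Let $B$ be the event that $a\in E_i$, $p_0\notin\bar J$, $N_i(p_0)=0$, and the event of Claim 3.6 does not occur. The condition $a\in E_i$ does not involve $y$, so (b) gives
$$\Pr[a\in E_i\text{ and }N_i(p_0)>0]\le\lambda\beta+O(\delta).$$
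With (a) and Claim 3.6, this yields
$$\Pr[B]\ge(1-\lambda)\beta-O(\delta).\tag{3}$$

On $B$, every term of $h$ that contains $p_0$ is private to $i$ or does not read $i$. We split $B$ into three events, each determined by $(i,a,y)$. Let $\epsilon^-$ be the fraction of all inputs with $f=1$ and $h=0$, and let $\epsilon^+$ be the fraction with $f=0$ and $h=1$.

*$B_0$: no term contains $p_0$.* Then $f(p_0)=1$ and $h(p_0)=0$. Since $p_0\notin\bar J$ and $N_i(p_0)=0$, the point $p_0$ determines $(i,a,y)$. Therefore
$$\Pr[B_0]\le\epsilon^-/\lambda.$$

*$B_1$: a term private to $i$ contains $p_0$.* Since $a\in E_i$, the subcube $\psi_i^{-1}(T_x)$ of this term is not legal. So it is loose, and $h(p_1)=1$ for at least $(1-\delta)m$ values of $j$. Also $f(p_1)=0$ unless $p_1\in\bar J$ or $N_i(p_1)>0$. By (a) and (c),
$$\Pr[B_1,\ h(p_1)=1,\ f(p_1)=0]\ge(1-\lambda)\Pr[B_1]-O(\delta).$$
By (e), the left side is at most $\epsilon^++O(\delta)$. Hence
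$$\Pr[B_1]\le\epsilon^+/(1-\lambda)+O(\delta).$$

*$B_2$: the rest of $B$.* Here $p_0$ lies in a term that does not read $i$, so $h(p_2)=1$ for at least $(1-\delta)w$ values of $l$. The point $p_2$ lies outside $\bar J$ and $P_i$, so $f(p_2)=0$ unless $N_i(p_2)>0$. By (d) and (e),
$$\Pr[B_2]\le\epsilon^++O(\delta).$$

Since $\lambda\le1/3$, we have $\frac1{1-\lambda}+1\le\frac1\lambda$. Adding the three bounds gives $\Pr[B]\le(\epsilon^-+\epsilon^+)/\lambda+O(\delta)$. Combining this with (3),
$$\mathrm{err}(h,f)\ge\lambda(1-\lambda)\beta-O(\delta).$$
Part 2 follows for $\delta$ small enough.

For part 3, the sets $P_i$ have total density at most $\lambda$, and $\bar J$ has density at most $2\delta$. The lower bound is part 2 applied to the empty formula and $\phi(t)=1-t$. □ (Theorem 3.1)

## 4 Hardness of Approximation

### 4.1 Bounded Set Systems

We need Feige's hardness of maximum coverage [9] for bounded systems and for all budgets at once. We derive this form for completeness.

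A *label cover* instance is a biregular bipartite graph with sides $U$ and $U'$, together with a surjection $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. A labeling of $U$ by $\Sigma$ and of $U'$ by $\Sigma'$ satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. The PCP theorem [4] and parallel repetition [20], applied to Feige's 3SAT-5 [9], give the following.

**Theorem 4.1** ([4, 20, 9]) *For every $\gamma>0$, on label cover instances whose degrees and alphabet sizes are bounded by a constant depending on $\gamma$, it is NP-hard to distinguish the case that some labeling satisfies all edges from the case that none satisfies more than a $\gamma$ fraction.*

**Lemma 4.2** *For every $0<\eta<1$ there is a $K$ such that, given a $K$-bounded set system $(E,\mathcal S)$ and an integer $k\ge1$, it is NP-hard to distinguish the following cases:*

- *$k$ sets cover $E$;*
- *for every integer $t\ge0$, any family of at most $t$ sets misses at least an $e^{-t/k}-\eta$ fraction of $E$.*

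**Proof:** Take a label cover instance and a constant $r$, and put $k=|U|$. The elements are the tuples $(v,u_1,\dots,u_r,z)$, where $v\in U'$, each $u_j$ is a neighbor of $v$, and $z:\Sigma'\to[r]$. For $u\in U$ and $\alpha\in\Sigma$, the set $S_{u,\alpha}$ contains such a tuple if $u_j=u$ and $z(\pi_{uv}(\alpha))=j$ for some $j$. By surjectivity every element lies in a set, and the system is $K$-bounded for a constant $K$.

A labeling that satisfies all edges selects $k$ sets. They cover $E$, as one sees by taking $j$ to be the value of $z$ at the label of $v$.

Now suppose that no labeling satisfies more than a $\gamma$ fraction of the edges, and select $t=ck$ sets. We may assume that $c\le\ln(1/\eta)$. Let $L(u)$ be the list of those $\alpha$ for which $S_{u,\alpha}$ is selected. In a random element each $u_j$ is uniform in $U$, so $\mathbf E|L(u_j)|=c$. Put $Z_j=\pi_{u_jv}(L(u_j))$.

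If the $Z_j$ are pairwise disjoint, then over the choice of $z$ the element is missed with probability at least $(1-1/r)^{\sum_j|L(u_j)|}$. By convexity, this expression has expectation at least $(1-1/r)^{rc}$.

To bound the chance of an intersection, label each $u$ by a random member of $L(u)$. Independently, label each $v$ by the projection of a random member of the list of a random neighbor. Use arbitrary labels when lists are empty. This labeling satisfies at most a $\gamma$ fraction of the edges in expectation. So for $j\ne j'$ and any $\ell$, the probability that $Z_j$ meets $Z_{j'}$ and both lists have size at most $\ell$ is at most $\ell^2\gamma$. By Markov's inequality, some list $L(u_j)$ is larger than $\ell$ with probability at most $rc/\ell$.

The missed fraction is therefore at least
$$(1-1/r)^{rc}-rc/\ell-r^2\ell^2\gamma.$$
Choose $r$ large, then $\ell$ large, and then $\gamma$ small. This is then at least $e^{-c}-\eta$ for all $c\le\ln(1/\eta)$. □

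### 4.2 The Trade-off between Size and Error

**Proof of Theorems 1.1 and 1.2:** Apply Theorem 3.1 to the instances of Lemma 4.2, with the same small $\eta$, and set $s=\lfloor(1+\eta)kR\rfloor$.

If $k$ sets cover $E$, then $f$ has DNF-size at most $s$. In the other case take $\phi(t)=e^{-t/k}-\eta$. Since $R\ge1/\eta$, we have $\lceil Cs\rceil\le C(1+2\eta)kR$. So every $h$ with at most $\lceil Cs\rceil$ terms satisfies
$$\mathrm{err}(h,f)\ge\lambda(1-\lambda)\big(e^{-C(1+2\eta)}-\eta\big)-\eta.\tag{4}$$
As $\eta\to0$, the right side tends to $\lambda(1-\lambda)e^{-C}$. Taking $\lambda=1/3$ proves Theorem 1.1.

For Theorem 1.2, take a rational $0<\lambda\le1/3$ with $(1-\lambda)e^{-C}>\rho$. For small $\eta$, the right side of (4) exceeds $\rho(\lambda+\eta)\ge\rho\,\mu(f)$. In both cases of the reduction, $\mu(f)\ge\lambda(1-\lambda)-\eta\ge\lambda/2$. □

## 5 Hardness of Proper PAC+MQ Learning at Constant Error

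**Theorem 5.1** (subsumes Th. 1.3) *Let $C\ge1$ and $\epsilon>0$ be constants.*

1. *If $\epsilon<\frac29e^{-C}$ and there is a $(C,\epsilon)$-learner running in time $2^{O(n)}$, then $\mathsf{NP}=\mathsf{RP}$. This covers learners running in time polynomial in $n$ and $s$.*
2. *If $\epsilon>e^{-C}$, then there is a $(C,\epsilon)$-learner that runs in time $n^{O(\log s)}$ for $n,s\ge2$ and uses no MQs.*

**Proof:** For part 1, let $(f,s)$ be an instance from Theorem 1.1. Run the learner on $f$ once for each possible DNF-size up to $s$, enforcing its time bound and answering both oracles from the table. Accept if some output has at most $\lceil Cs\rceil$ terms and error at most $\epsilon$, which can be checked exactly. This takes time polynomial in the length of the table. Instances of the first kind are accepted with probability at least $3/4$, and instances of the second kind are never accepted.

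Part 2 is Verbeurgt's algorithm [22], stopped early. Put $\eta=(\epsilon-e^{-C})/3$, and call a term *narrow* if it has at most $\lceil\log_2(s/\eta)\rceil$ literals. Draw a sample of size polynomial in $n$ and $s$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ it estimates to within $\eta$ the error of every formula with at most $\lceil Cs\rceil$ narrow terms.

The narrow terms of the target form a formula of error at most $\eta$. They accept no negative example, and the positive examples they miss make up at most a $2\eta$ fraction of the sample. Run $\lceil Cs\rceil$ greedy steps over the narrow terms that accept no negative example. Each step multiplies the excess of the sample error over $2\eta$, while it is positive, by at most $1-1/s$. The result has sample error at most $2\eta+e^{-C}$, and hence true error at most $\epsilon$. □

Thus the learning problem cannot be NP-hard at a factor above $\ln(1/\epsilon)$ unless NP has randomized quasi-polynomial algorithms.

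The same instances apply to property testing. Being an $s$-term DNF can be tested with $\mathrm{poly}(s/\epsilon)$ queries, for absolute error [8] and for relative error [6]. By Theorems 1.1 and 1.2, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no tester runs in time $2^{O(n)}$ at absolute distance $0.08$, or at any constant relative distance below $1/e$.

## 6 Conclusions and Open Problems

At constant error, the greedy trade-off for two-level minimization is exactly optimal for relative error, unless $\mathsf P=\mathsf{NP}$. For absolute error its size factor is optimal up to an additive $1.51$.

We have not determined the exact threshold for absolute error. The better of the greedy formula and the constant $1$ has error at most $1/(1+e^C)$, so the threshold lies between $\frac29e^{-C}$ and $1/(1+e^C)$. Part of the loss in our reduction comes from the overlap between independently placed copies.

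It would also be interesting to obtain the same trade-off when $\epsilon$ decreases with the number of variables, or when the hypothesis may be an OR of thresholds as in [10, Theorem 5.1].
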